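\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{url,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mS}{\mathcal S}
\newcommand{\mL}{\mathcal L}

\title{Averaging the blocks: A short proof of the optimality of HierLPR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the main theorem of Ho, Ye, Jiang, Lee and Huang: replacing a subtree by its HierLPR ranking does not change the best attainable eAUC, and HierLPR is therefore optimal on every forest. We replace the scores in each block of a merge by their mean. Each merged node can then choose its best place among the other nodes separately, and these choices automatically respect the merged order. The proof uses no exchange argument, no contraction of nodes and no linear programming. It covers all real scores, all orders of merging and all ways of breaking ties.
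\end{abstract}

\section{Introduction}\label{sec:intro}
In hierarchical multi-label classification, the candidate decisions form a forest, and a label may be assigned only if its ancestors are assigned too. \citet{ho2018} rank these decisions by maximizing eAUC, an objective that rewards placing high scores early. Their algorithm, HierLPR, works up from the leaves and repeatedly merges sibling chains. Their main theorem states that these merges lose nothing, so that the final ranking is optimal. \citet{ye2022} continue this line of work with a different choice of scores.

The same optimization problem is classical in scheduling, as the minimization of total weighted completion time under tree precedence constraints. The optimality proofs known to us are of two kinds. \emph{Exchange proofs} improve an ordering by moving one group of nodes past another, and then induct. This approach goes back to \citet{horn1972} and \citet{adolphson1973} for trees, and to \citet{sidney1975} and \citet{lawler1978} for more general orders. In particular, the principle that a subtree may be replaced by an optimal ordering of it is a case of Sidney's theorem on job modules. The proof of \citet{ho2018} is also of this kind. \emph{Duality proofs} formulate a linear program and build a matching dual solution. One was given by \citet{goemans2000}, and a simpler one by \citet{paesleme}.

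Here we argue by averaging. A merge outputs its nodes in blocks. Giving every node the mean score of its block yields an upper bound on eAUC, which is exact when no block is interrupted. This bound splits into terms that one explicit ordering maximizes all at once. The ingredients have a history of their own. Block averaging is the pooling of isotonic regression \citep{ayer1955} and the ironing of \citet{myerson1981}. The closest use of it is the proof of the Gittins index theorem by \citet{weber1992}, which bounds rewards by nonincreasing ``prevailing charges''. We also use an elementary case of the monotonicity of maximizers \citep{topkis1978}. Our contribution is their combination into a direct proof of the replacement property. Everything we use is proved below.

Section \ref{sec:notation} fixes the notation. Section \ref{sec:methods} states the algorithm, proves the theorem and compares the proof with earlier ones. Section \ref{sec:example} traces the proof on six nodes, and Section \ref{sec:conclusion} concludes.

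\section{Notation and related concepts}\label{sec:notation}
\subsection{Notation}
Let $\mS$ be a finite rooted forest in which each node $x$ has a real score $w_x$. In \citet{ho2018} the score is the local precision rate (LPR), but no property of it is needed. For a score vector $u$ and a set or list $A$ of nodes, write $u(A)=\sum_{x\in A}u_x$. The \emph{mean} of a nonempty $A$ is $w(A)/|A|$.

A \emph{subtree} consists of a node and all its descendants. It is a \emph{chain} if none of its nodes has more than one child, and we then identify it with the list of its nodes from the top down. A \emph{topological ordering} of $\mS$ lists all the nodes, with every parent ahead of its children. For a list $\pi$, we write $\pi_{\le y}$ for the prefix ending at the node $y$, and $\pi|_A$ for the sublist formed by the nodes of $A$.

\subsection{eAUC as a sum over pairs}
For a list $\pi=(\pi_1,\dots,\pi_n)$ and a score vector $u$, put
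\begin{equation}\label{eq:E}
E_u(\pi)=\sum_{k=1}^n (n-k+1)\,u_{\pi_k}
=\sum_{y\in\pi}u(\pi_{\le y})
=\sum_{1\le k\le l\le n}u_{\pi_k}.
\end{equation}
The eAUC of an ordering $\pi$ is $E_w(\pi)$. The last form says that each node contributes its own score, and \emph{each pair of nodes contributes the score of its earlier member}. This way of counting is standard in scheduling; see \citet{chudak1999}. It shows that a list along which $u$ is nonincreasing maximizes $E_u$ among all lists of the same nodes.

\section{Methods}\label{sec:methods}
We first recall the two algorithms of \citet{ho2018} and prove their theorem. We then describe which steps of the earlier proofs have been avoided.

\subsection{The HierLPR algorithm and its optimality}
\begin{algorithm}[H]
\caption{Chain-Merge.}\label{algo:merge}
\textbf{Input:} disjoint chains.
\begin{algorithmic}[1]
\STATE Start with an empty list $\mL$.
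\WHILE{some chain is nonempty}
\STATE Among the nonempty prefixes of the chains, choose one of largest mean.
\STATE Delete it from its chain and append it to $\mL$.
\ENDWHILE
\end{algorithmic}
\textbf{Output:} $\mL$.
\end{algorithm}

We call the chosen prefixes the \emph{blocks} of $\mL$. A \emph{merge} takes two or more chains of a forest, whose top nodes have the same parent or are all roots, and replaces them by the single chain $\mL$ from Algorithm \ref{algo:merge}. The new chain hangs from the common parent, if there is one.

\begin{algorithm}[H]
\caption{HierLPR.}\label{algo:hier}
\textbf{Input:} a forest.
\begin{algorithmic}[1]
\WHILE{some node has at least two children}
\STATE Choose such a node whose child subtrees are all chains, and merge two of these chains.
\ENDWHILE
\STATE If several chains remain, merge them.
\end{algorithmic}
\textbf{Output:} the remaining chain.
\end{algorithm}

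A deepest node with at least two children is always a valid choice in line 2. Every merge lowers the number of leaves, so the algorithm terminates. All choices in both algorithms are arbitrary.

\begin{theorem}[\citealp{ho2018}, Theorem 1]\label{thm:main}
Let $\mS'$ be obtained from $\mS$ by replacing any subtree by the chain that Algorithm \ref{algo:hier} produces from it. Then every topological ordering of $\mS'$ is one of $\mS$, and the two forests have the same maximum eAUC. Thus every optimal ordering of $\mS'$ is optimal for $\mS$. Moreover, Algorithm \ref{algo:hier} applied to $\mS$ outputs a topological ordering of maximum eAUC.
\end{theorem}

\begin{proof}
Both $\mS'$ and the final chain arise from $\mS$ by a sequence of merges, and a chain has only one topological ordering. A merge keeps the order within each input chain, so it only adds constraints. It is therefore enough to prove the following.

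\begin{lemma}\label{lem:merge}
For every topological ordering $\pi$ of the forest before a merge, there is a topological ordering $\sigma$ of the forest after it with $E_w(\pi)\le E_w(\sigma)$.
\end{lemma}

Let $\mL$ be the merged chain. For $x\in\mL$ let $a_x$ be the mean of the block containing $x$, and for all other nodes let $a_x=w_x$. We use two facts about these averaged scores, which are read off from the greedy rule in Appendix \ref{app:proof}.

\begin{lemma}\label{lem:avg}
\textup{(i)} The scores $a$ are nonincreasing along $\mL$.
\textup{(ii)} There is a constant $c$ such that $E_w(\tau)\le E_a(\tau)-c$ for every ordering $\tau$ that keeps the order within each block. Equality holds if, in addition, each block is consecutive in $\tau$.
\end{lemma}

Let $Z=(z_1,\dots,z_q)$ list the nodes outside $\mL$ in the order of $\pi$. Let $z_s$ be the parent of the merged chains, with $s=0$ if there is none. Say that a node of $\mL$ lies in \emph{gap} $j$ if exactly $j$ nodes of $Z$ precede it. If an ordering $\tau$ has $\tau|_Z=Z$ and puts each $x\in\mL$ in gap $j_x$, then counting pairs gives
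\begin{equation}\label{eq:split}
E_a(\tau)=E_w(Z)+E_a(\tau|_{\mL})+\sum_{x\in\mL}g(a_x,j_x),
\qquad g(t,j)=w_{z_1}+\dots+w_{z_j}+(q-j)\,t .
\end{equation}

Let $J(t)$ be the smallest $j\in\{s,\dots,q\}$ that maximizes $g(t,j)$. For $i<j$, the difference $g(t,i)-g(t,j)$ increases with $t$. So a gap that is at least as good as all later gaps remains so when $t$ grows, and $J$ is nonincreasing. By Lemma \ref{lem:avg}(i), $J(a_x)$ is then nondecreasing along $\mL$. Hence we can insert the nodes of $\mL$ into $Z$ \emph{in the order of $\mL$}, putting each $x$ in gap $J(a_x)$. Call the result $\sigma$.

The ordering $\sigma$ is topological for the merged forest, since it follows $Z$ and $\mL$ and uses only gaps $j\ge s$. Each block is consecutive in $\sigma$, since its nodes have the same averaged score and so the same gap. Finally, every term of \eqref{eq:split} is at least as large for $\sigma$ as for $\pi$, since $\sigma|_{\mL}=\mL$ is sorted by $a$ and $\pi$ also uses only gaps $j\ge s$. Both $\pi$ and $\sigma$ keep the order within each block, so Lemma \ref{lem:avg}(ii) gives
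\begin{equation}\label{eq:final}
E_w(\pi)\;\le\;E_a(\pi)-c\;\le\;E_a(\sigma)-c\;=\;E_w(\sigma).
\end{equation}
This proves Lemma \ref{lem:merge}, and with it the theorem.
\end{proof}

\subsection{Comparison with earlier proofs}\label{sec:compare}
From \citet{ho2018} we keep the plan of treating one merge at a time, with the relative order of the other nodes fixed. They go on to regard those nodes as a third chain, rerun Chain-Merge on three chains, show by a computation with node positions that the first block can be moved forward, and induct on the remaining blocks. Lemma \ref{lem:avg} and identity \eqref{eq:split} replace these four steps. The proof of Lemma \ref{lem:merge} contains no induction and no intermediate orderings.

The shortest classical argument that we know allows jobs of unequal length, shows that a non-root job of largest ratio of weight to length may directly follow its parent, contracts the two, and inducts. It justifies a different algorithm, essentially the variant of the Condensing Sort and Select Algorithm in \citet{ho2018}. To reach Theorem \ref{thm:main} from there, one must still match the contractions with the bottom-up merges, including their ties. Ho et al.\ devote a second theorem and a further lemma to comparing the two algorithms. The proof above analyzes the merges themselves, and ties need no separate treatment. Unlike the duality proofs, it also has no dual solution to maintain as the algorithm climbs the tree: the averages are used for one merge and then discarded.

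The scheduling proofs allow arbitrary job lengths, and several allow series-parallel orders. Our argument does not owe its brevity to excluding these. For lengths $p_x>0$, take $E_u(\pi)=\sum_y p_y\,u(\pi_{\le y})$ and define means as $w(A)/p(A)$. If $t_x$ is the mean of the block of $x$, put $a_x=p_xt_x$. Then $t_x$ is nonincreasing along $\mL$, and the summand in \eqref{eq:split} becomes $p_x\,g(t_x,j_x)$, with $q-j$ replaced by $p_{z_{j+1}}+\dots+p_{z_q}$. If the merged chains also have common successors, as in a series-parallel order, allow only the gaps after their last predecessor and before their first successor. The rest of the proof is unchanged.

\section{An example}\label{sec:example}
Let a root $v$ of score $5$ carry two chains, $(x_1,x_2)$ with scores $(1,7)$ and $(y_1,y_2)$ with scores $(6,2)$. Let $z$ be an isolated node of score $3$. Chain-Merge outputs the blocks $(y_1)$, $(x_1,x_2)$, $(y_2)$, with means $6$, $4$, $2$. The constant of Lemma \ref{lem:avg} is $c=3$.

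Take $\pi=(v,x_1,z,y_1,y_2,x_2)$. Then $Z=(v,z)$ and $s=1$, so the two available gaps have values $g(t,1)=5+t$ and $g(t,2)=8$. The nodes $y_1,x_1,x_2$ choose gap $1$, and $y_2$ chooses gap $2$. Thus $\sigma=(v,y_1,x_1,x_2,z,y_2)$, and \eqref{eq:final} reads
\[
76\;\le\;88-3\;\le\;96-3\;=\;93 .
\]
With the original scores, $x_1$ would have chosen gap $2$ and its child $x_2$ gap $1$, against the hierarchy. Averaging removes this conflict.

\section{Conclusions}\label{sec:conclusion}
We have proved the replacement property and the optimality of HierLPR from one inequality and one count of pairs. After averaging, Chain-Merge is a sort. Nodes with equal averaged scores choose the same gap, and a node with a higher averaged score never chooses a later one. The best placement of the individual nodes therefore keeps the blocks whole and in order, which is the case in which the averaged bound is exact.

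\appendix
\section{Proof of Lemma \ref{lem:avg}}\label{app:proof}
\begin{proof}
(i) Let $B'$ be the block chosen right after $B$. When $B$ was chosen, $B'$ was a candidate if it comes from another chain, and the concatenation of $B$ and $B'$ was a candidate otherwise. Either way, the mean of $B'$ is at most that of $B$.

(ii) Put $d=a-w$, which vanishes outside $\mL$. Every nonempty prefix $P$ of a block $B$ was a candidate when $B$ was chosen, so $d(P)\ge0$. Also $d(\emptyset)=d(B)=0$. By \eqref{eq:E},
\[
E_a(\tau)-E_w(\tau)=\sum_{B}\sum_{y\in\tau}d(B\cap\tau_{\le y}),
\]
where each $B\cap\tau_{\le y}$ is a prefix of $B$. The terms with $y\in B$ equal $d(B_{\le y})$ and do not depend on $\tau$; let $c$ be their total. The other terms are nonnegative. They vanish if $B$ is consecutive in $\tau$, because $B\cap\tau_{\le y}$ is then $\emptyset$ or $B$.
\end{proof}

\end{document}
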